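# A Certification Theory for Random Forest Ensemble-Size Selection: Universally Valid Bounds That Are Asymptotically Sharp for Regular Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

A Random Forest has enough trees when its accuracy is, with prescribed probability, within a tolerance $\varepsilon$ of the accuracy of the infinite forest. The existing theories of plateau search and bootstrap extrapolation rest on models of the score fluctuations that the procedures do not verify.

This paper constructs an upper confidence bound $\widehat T$ for the sufficient size $T_*$. The bound is valid for every data set, base learner, number of classes and tolerance. If the voting margins are locally regular at scale $\varepsilon$, then $\varepsilon^2\widehat T$ and $\varepsilon^2T_*$ have the same limit in probability as $\varepsilon\downarrow0$, and only $o_P(\varepsilon^{-2})$ trees are grown. When the limit is positive, the sufficient size is therefore certified up to a factor $1+o_P(1)$ from a vanishing fraction of its trees.

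Regularity holds for every fixed forest at almost every choice of voting thresholds. At those thresholds it yields a possibly degenerate central limit theorem under arbitrary dependence between the votes at different points. The main tool is a plateau test with complex tree weights, whose validity follows from Jensen's formula. The constants are not of practical size.

## 1. Introduction

Consider a classification problem with fixed training data. A Random Forest (Breiman, 2001) averages the votes of $T$ independently randomized trees. Its accuracy $S_T$ depends on the random seed, while the accuracy $S_\infty$ of the infinite forest does not. For a tolerance $\varepsilon$ and a failure probability $\delta$, the number a user needs is

$$
T_*=\min\{T_0:\ \mathbb P(|S_T-S_\infty|>\varepsilon)\le\delta\ \text{ for all }T\ge T_0\},\qquad \min\emptyset=\infty. \tag{1}
$$

Plateau search (Porvatov et al., 2026) looks for a sufficient but not excessive size by comparing scores on a geometric grid. Dukhovny and Lange (2026) showed that it fluctuates around a center of order $\varepsilon^{-2}$. Their analysis postulates a bias smaller than $T^{-1/2}$, Gaussian score gaps, and the covariance $v/\max(T,T')$ for nested forests. Lopes (2019) extrapolates a bootstrap variance from a small ensemble. He proves consistency in a first-order model, where one uniform variable determines all votes of a tree.

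These conclusions are conditional on a model. Accuracy is a discontinuous function of the mean votes, and it depends on margins far smaller than a small ensemble can resolve individually. It is therefore unclear whether a small ensemble can justify extrapolation to a much larger one.

This paper shows that it can. For any $\alpha\in(0,1)$, a procedure is constructed that grows $\tau$ trees and returns $\widehat T$ with

$$
\mathbb P(\widehat T\ge T_*)\ge1-\alpha\qquad\text{for every forest and every }\varepsilon .
$$

If the margins are regular (Definition 1) and the variance constant $v$ is positive, the same procedure satisfies

$$
\widehat T/T_*\to1,\qquad \tau/T_*\to0\qquad\text{in probability as }\varepsilon\downarrow0 .
$$

Regularity affects only efficiency. Validity does not depend on it.

The construction has three ingredients. First, a small ensemble with suitable complex weights imitates every larger ensemble, including the infinite one. Second, the nonlinearity of the accuracy is bounded through analytic functionals of the votes. Jensen's formula shows that such a functional is unlikely to be extremely small at the complex ensemble unless it is small at the real one. Third, once linearity is certified, ordinary variance extrapolation gives $T_*$.

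The central result is Theorem 6, and four others accompany it.

- Theorem 5 derives the Gaussian nested-covariance model from regularity. For a fixed forest and almost every choice of thresholds, this removes the first-order model from the central limit theorem of Lopes (2019).
- Theorem 7 gives an efficiency guarantee that is uniform over all two-class forests, for most thresholds and all but boundedly many dyadic tolerances.
- Proposition 8 shows that, for a regular population, $n\gg1/\varepsilon$ hold-out points suffice.
- Proposition 9 shows that the cost $o(\varepsilon^{-2})$ cannot be improved over the regular class.

Section 2 discusses earlier work. Section 3 sets up the problem, Section 4 presents the test and the results, and Section 5 discusses their scope. All proofs are in Appendix A.

## 2. Related Work

### 2.1 Choosing the Number of Trees

Latinne et al. (2001) and Oshiro et al. (2012) compare ensembles of neighboring sizes. Hernández-Lobato et al. (2013) approximate the probability that a finite and an infinite ensemble disagree. For two classes and smooth vote densities, Cannings and Samworth (2017) and Lopes (2020) obtain a bias of order $1/T$ and upper bounds on the variance. The closest works are Lopes (2019), which proposes extrapolation from a small ensemble, and the two plateau papers above. None of them provides a confidence bound for (1) that holds without a model.

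### 2.2 Guaranteed Precision and Threshold Functionals

Choosing a sample size from a pilot goes back to Stein (1945). For a scalar mean, Hickernell et al. (2013) give guarantees under a kurtosis bound, and Romano and Wolf (2000) combine finite-sample validity with asymptotic efficiency for bounded variables. For densities, Low (1997) showed that valid intervals generally cannot adapt to smoothness.

When votes at different points are independent, estimating $S_\infty$ is a binomial mixture problem (Tian et al., 2017; Vinayak et al., 2019). Lin et al. (2026) determine its minimax rate and give universally valid intervals of optimal order. They bracket the sign function by $P\pm(1-P^2)$ for a polynomial $P$, and Lemma 10(b) is an analytic version of that bracket. The moment matching in Proposition 9 also comes from this literature. In a forest, however, one tree votes at every point, and the dependence between these votes determines the leading constant of $T_*$.

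### 2.3 Position of the Present Work

Imaginary noise was used by Stefanski (1989) to estimate analytic functions of a normal mean without bias, and it underlies simulation–extrapolation (Stefanski and Cook, 1995). Unbiasedness alone gives no certificate here, because the estimator can have enormous variance. The additional step is to use subharmonicity of its log-modulus to obtain a small-ball inequality, uniformly over all dependence structures. The other tools are standard: Lindeberg replacement (see Chatterjee, 2006), differentiation of measures, and the pigeonhole over scales used in quantitative differentiation (see Tao, 2009).

## 3. Ensemble-Size Selection as a Confidence Problem

### 3.1 Forests and Valid Procedures

There are $d+1\ge2$ classes. Let $(\mathcal X,\mu)$ be a probability space of evaluation points $x$ with labels $y(x)$. A tree is a jointly measurable vote vector $h(x,\omega)\in[0,1]^{d+1}$, whose seed $\omega$ lies in a standard Borel probability space. Different trees have independent, identically distributed seeds.

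The ensemble predicts the class $c$ with the largest average of $h_c-\theta_c$, and ties count as errors. The vector $\theta\in\mathbb R^{d+1}$ contains the voting thresholds; $\theta=0$ is the ordinary vote. A *forest* is any such triple $(\mu,h,\theta)$. Nothing is assumed about how the trees are built.

Let $V(x)\in\mathbb R^d$ have coordinates

$$
V_c(x)=\bigl(h_{y(x)}(x,\omega)-\theta_{y(x)}\bigr)-\bigl(h_c(x,\omega)-\theta_c\bigr),\qquad c\ne y(x).
$$

Write $V^{(k)}$ for its value in tree $k$, $\bar V_T$ for the average over $T$ trees, and $m=\mathbb EV$. With $H(u)=\mathbf 1\{\min_cu_c>0\}$,

$$
S_T=\int H(\bar V_T)\,d\mu,\qquad S_\infty=\int H(m)\,d\mu .
$$

This covers population and hold-out accuracy. Out-of-bag (OOB) accuracy is obtained by taking $\mu$ uniform on the training set and $h(x,\omega)=0$ when $x$ is in the bag.

Fix $\alpha,\delta\in(0,1)$ and put $z_\delta=\Phi^{-1}(1-\delta/2)$, where $\Phi$ is the standard normal distribution function. A *procedure* knows $\mu$, the labels, $\theta$ and $\varepsilon\in(0,1)$. It grows trees sequentially and observes only their votes. After $\tau$ trees it returns $\widehat T\in\mathbb N\cup\{\infty\}$, with $\tau=\widehat T=\infty$ if it never stops. It is *valid* if $\mathbb P(\widehat T\ge T_*)\ge1-\alpha$ for every forest and every $\varepsilon$.

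### 3.2 Regular Margins

Let $g(x)=\min_cm_c(x)$ be the margin, and let $c(x)$ be the first index attaining the minimum. Let $g_2(x)$ be the second smallest coordinate of $m(x)$, with $g_2=\infty$ if $d=1$. Put $U(x)=V_{c(x)}(x)$. The covariance matrix $\Sigma(x,x')$ of $(U(x),U(x'))$ lies in the compact set $\mathcal C$ of $2\times2$ covariance matrices with diagonal entries at most one.

The forest may change with $\varepsilon$, so that the data set can grow. The number of classes stays fixed.

**Definition 1 (Regularity).** A sequence of forests with tolerances $\varepsilon\to0$ is *regular* if the following conditions hold.

- **(R1)** There is a constant $K$ such that $\mu\{|g|\le r\}\le Kr$ for all $r\ge\varepsilon$.
- **(R2)** The image of $\varepsilon^{-2}\mu\otimes\mu$ under $(x,x')\mapsto(g(x)/\varepsilon,\,g(x')/\varepsilon,\,\Sigma(x,x'))$ converges vaguely to $ds\,ds'\,\Lambda(d\Sigma)$, for a finite measure $\Lambda$ on $\mathcal C$.
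- **(R3)** For each fixed $r$, $\mu\{|g|\le r\varepsilon,\ g_2\le r\varepsilon\}=o(\varepsilon)$.

The variance constant of the sequence is $v=\int\Sigma_{12}\,d\Lambda$.

Thus margins are evenly spread near zero, the covariance structure does not change across this narrow window, and three-way near-ties are rare.

**Proposition 2 (Generic regularity).** *Fix any $\mu$ and $h$. For Lebesgue-almost every $\theta$, the forest $(\mu,h,\theta)$ is regular along every sequence $\varepsilon\to0$, with $\Lambda$ independent of the sequence.*

## 4. The Complex Plateau Test and the Certified Size

### 4.1 The Test

The entire function

$$
\chi(\zeta)=\frac12+\frac3{2\pi}\int_0^\zeta\Bigl(\frac{\sin t}{t}\Bigr)^4dt
$$

increases from $0$ to $1$ along the real line. For a small resolution $\rho>0$, set

$$
a=\rho^{-10}\varepsilon,\qquad b=\rho^{15},\qquad \kappa=\exp(-\rho^{-17}),\qquad N=2\Bigl\lceil\frac{\rho^5}{2\varepsilon^2}\Bigr\rceil,\qquad R=\lceil\rho^{-3}\rceil .
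$$

On $\mathbb C^d$ define $\tilde H(u)=\prod_c\chi(u_c)$, $\psi=\tilde H(1-\tilde H)$, and

$$
\varphi_1(u)=\tilde H(u/b)-\tilde H(u),\qquad \varphi_2(u)=\psi(u/b)-b\,\psi(u).
$$

The first function compares a finely and a coarsely smoothed accuracy. The second compares the mass of near-ties at the same two resolutions. On $\mathbb R^d$ define $W(u)=1/(1+(\min_cu_c)^2)$.

A *batch* consists of $N$ fresh trees. For $0\le\beta\le1$, form the complex average

$$
\bar V^{\beta}=\frac1N\sum_{k=1}^N\bigl(1+i\beta(-1)^k\bigr)V^{(k)} .
$$

Its weights sum to one, and their squares sum to $(1-\beta^2)/N$. At $\beta^2=1-N/T$, its second moments taken without complex conjugation are therefore those of $\bar V_T$. The value $\beta=1$ corresponds to the infinite forest.

The batch passes if

$$
\frac1a\int W(\bar V^0/a)\,d\mu\le\frac1\rho
\qquad\text{and}\qquad
\max_{j=1,2}\ \sup_{0\le\beta\le1}\Bigl|\frac1a\int\varphi_j(\bar V^\beta/a)\,d\mu\Bigr|\le\kappa . \tag{2}
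$$

The test $\mathcal T_\rho$ passes if $R$ independent batches all pass.

### 4.2 What a Pass Certifies

Define a centered function of a single tree, and its variance, by

$$
I=\frac1a\int\nabla\tilde H(m/a)\cdot(V-m)\,d\mu,\qquad\sigma^2=\operatorname{Var}I .
$$

Let $\bar I_T$ be the average of $I$ over the trees that form $S_T$.

**Theorem 3 (Certified linearity).** *There are $\rho_0>0$, $C<\infty$ and a function $\varepsilon_0(\rho)\in(0,\rho]$, depending only on $d$ and $\delta$, such that the following holds for $\rho\le\rho_0$ and $\varepsilon\le\varepsilon_0(\rho)$. The test $\mathcal T_\rho$ uses at most $\rho\varepsilon^{-2}$ trees. If a forest passes it with probability greater than $\rho$, then $|I|\le\rho^{-2}$,*

$$
\mathbb P\bigl(|S_T-S_\infty-\bar I_T|>\rho\varepsilon\bigr)\le\rho\qquad\text{for every }T\ge N, \tag{3}
$$

*and*

$$
\bigl|\varepsilon\sqrt{T_*}-z_\delta\sigma\bigr|\le C\rho(1+\sigma). \tag{4}
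$$

This theorem assumes no regularity. Regularity is needed only to make the test pass.

**Proposition 4 (Regular forests pass).** *Along a regular sequence, for every sufficiently small fixed $\rho$,*

$$
\liminf\ \mathbb P(\mathcal T_\rho\text{ passes})\ge1-\rho,\qquad\sigma^2\to v .
$$

### 4.3 The Gaussian Score Model

**Theorem 5 (Gaussian limit).** *Along a regular sequence, let $\varepsilon^2T_i\to t_i\in(0,\infty)$ for $i=1,\dots,k$. Then $\bigl(\varepsilon^{-1}(S_{T_i}-S_\infty)\bigr)_{i\le k}$ converges in distribution, together with its first two moments, to a centered Gaussian vector with covariance $v/\max(t_i,t_j)$. Moreover, $\varepsilon^2T_*\to z_\delta^2v$.*

By Proposition 2, every fixed forest satisfies $\sqrt T(S_T-S_\infty)\Rightarrow\mathcal N(0,v)$ for almost every $\theta$, where $v=0$ is allowed. At such thresholds the bias is $o(T^{-1/2})$. When $v>0$, the nested covariance scaling assumed in plateau theory holds for accuracy at any fixed ratio of ensemble sizes.

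### 4.4 The Certified Ensemble Size

Let $\rho_\ell=2^{-16\ell}$. Call a level $\ell\ge\ell_0$ *admissible* if $\varepsilon\le\varepsilon_0(\rho_\ell)$, where $\ell_0$ is a large constant depending on $d,\delta,\alpha$. There are finitely many admissible levels.

Run the tests $\mathcal T_{\rho_\ell}$ on fresh trees, from the highest admissible level downward, and stop at the first pass. Let $S^{(1)},S^{(2)},\dots$ be the accuracies of the batches at that level, and put $Q=2^{8\ell}$. Return

$$
\widehat T=\Bigl\lceil\frac{\bigl(z_\delta\hat\sigma+2^{-\ell}(1+\hat\sigma)\bigr)^2}{\varepsilon^2}\Bigr\rceil,
\qquad
\hat\sigma^2=\frac N{2Q}\sum_{k=1}^Q\bigl(S^{(2k)}-S^{(2k-1)}\bigr)^2 . \tag{5}
$$

If no level passes, use a conservative fallback. For $k=1,2,\dots$, grow $\lceil6d\,8^k/(\alpha\delta\varepsilon)\rceil$ fresh trees, and let $\hat g$ be the smallest coordinate of their average of $V$. As soon as $\mu\{|\hat g|\le2^{1-k}\}\le\delta\varepsilon/3$, return $\widehat T=\lceil3d\,4^k/(\delta\varepsilon)\rceil$.

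**Theorem 6 (Universal validity and asymptotic sharpness).**

*(i) The procedure is valid. It stops almost surely whenever $\mu\{g=0\}=0$.*

*(ii) Along every regular sequence, $\varepsilon^2\widehat T\to z_\delta^2v$ and $\varepsilon^2\tau\to0$ in probability. If $v>0$, then $\widehat T/T_*\to1$ and $\tau/T_*\to0$ in probability.*

No valid procedure can have a smaller limiting constant, since $z_\delta^2v$ is the constant of $T_*$ itself.

### 4.5 A Guarantee Uniform over Forests

On a fixed finite data set the margins are discrete, and the limit $\varepsilon\to0$ is degenerate. The next result also applies at intermediate tolerances, because the number of exceptions does not depend on the data.

**Theorem 7 (Boundedly many exceptional tolerances).** *For every $\gamma>0$ there is $J=J(\gamma,\alpha,\delta)<\infty$ with the following property. Take any two-class $\mu$ and $h$. For all but at most $J$ of the tolerances $\varepsilon=2^{-j}$, $j\ge1$,*

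$$
\mathbb P\bigl(\tau+|\widehat T-T_*|\le\gamma\varepsilon^{-2}\bigr)\ge1-\gamma \tag{6}
$$

*holds for all thresholds $\theta_1-\theta_2\in[-1,1]$ outside a set of Lebesgue measure at most $\gamma$. That set may depend on $\varepsilon$, and the event in (6) includes $T_*<\infty$.*

In particular, this covers two-class OOB accuracy for any training set and any tree construction.

### 4.6 Hold-Out Data and the Cost of the Pilot

Estimating population accuracy to within $\varepsilon$ generally takes order $\varepsilon^{-2}$ labelled points. Certifying its convergence takes far fewer.

**Proposition 8 (Hold-out certification).** *Suppose $\mu$ is unknown, and votes are observed only at $n$ independent labelled draws from $\mu$, independent of the trees. Let $T_*$ still refer to $\mu$. There is a procedure that is valid for every $n$, with probability taken over both trees and sample. It satisfies Theorem 6(ii) along every regular sequence with $n\varepsilon\to\infty$.*

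**Proposition 9 (Lower bound on the pilot).** *There is an absolute constant $c>0$ such that the following holds. Let $\varepsilon\to0$, $n\varepsilon\to\infty$ and $\varepsilon\log n\to0$. For every valid procedure there is a regular sequence of two-class forests, with $\mu$ uniform on $n$ points and $v=0$, along which*

$$
\limsup\ \mathbb P\Bigl(\widehat T<\infty,\ \ \tau\le\frac{c}{\varepsilon^2\log(n\varepsilon)}\Bigr)\le\alpha .
$$

Since $n\varepsilon$ may grow arbitrarily slowly, no prescribed smaller order can replace $o_P(\varepsilon^{-2})$ in Theorem 6(ii).

## 5. Discussion

The results show that the model behind ensemble-size extrapolation can be checked from the trees themselves. For regular forests with $v>0$, the check costs a vanishing fraction of the forest that it certifies. This does not conflict with non-adaptation results for densities. The test never certifies smoothness of the margin distribution. It examines that distribution only down to a small multiple of $\varepsilon$, which is all that (1) requires.

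Theorem 5 also puts the plateau center on the scale of the sufficient size. In the leading approximation of Dukhovny and Lange (2026), after converting their relative tolerance to an absolute one, the center is $B_*\approx v(1-\mathrm{sf}^{-1})y_*^2\varepsilon^{-2}$. Their original rule has $y_*=0.925$ at scale factor $\mathrm{sf}=1.5$. For $\delta=0.05$ and $v>0$, this approximation gives $B_*\approx0.074\,T_*$.

There are two main limitations. First, the procedure establishes what is possible and is not a practical algorithm. The cutoff $\kappa$ and the function $\varepsilon_0$ are extremely small, so ordinary tolerances lead to the fallback. Proposition 9 shows that some logarithmic slowness is unavoidable, but it does not explain the present exponents.

Second, Proposition 2 and Theorem 7 do not single out $\theta=0$. Validity holds there unconditionally, whereas sharpness requires Definition 1, which is not verified here for any particular tree-growing algorithm. A usable calibration of the complex test, and an analogue for variable-importance rankings, remain open.

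## Appendix A. Proofs

### A.1 Notation and Two Lemmas

The norm $\|\cdot\|$ on $\mathbb C^d$ is the $\ell^1$ norm. Constants $C$ depend only on $d,\delta$ and any displayed subscripts, never on the forest. Put

$$
u=m/a,\qquad\lambda=\mu/a,\qquad M=\int W(u)\,d\lambda,\qquad\Psi_j(Y)=\int\varphi_j(u+Y)\,d\lambda .
$$

The rescaled noise fields and their variance scale are

$$
G_T=(\bar V_T-m)/a,\qquad Y_\beta=(\bar V^\beta-m)/a,\qquad q_T=1/(a^2T),
$$

with $G_\infty=0$ and $q_\infty=0$. For $T\ge N$ one has $q_T\le\rho^{15}$. The statistics in (2) are $\widehat M=\int W(u+G_N)\,d\lambda$ and $\Psi_j(Y_\beta)$.

Each $V_c(x)$ ranges over an interval of length two. By Hoeffding's lemma, $V_c(x)-m_c(x)$ is sub-Gaussian with variance proxy one. In particular, for $T\ge N$ and every $x$,

$$
\mathbb E\|G_T(x)\|^2+\mathbb E\|G_T(x)\|^4\le C\rho^{15}. \tag{7}
$$

**Lemma 10 (Test functions).** *For $u,t\in\mathbb R^d$:*

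*(a) $W(u+t)\le2(1+\|t\|^2)W(u)$.*

*(b) $|\tilde H(u)-H(u)|\le2^d\psi(u)$.*

*(c) $\psi(u)$ and the first and second derivatives of $\tilde H$ at $u$ are bounded by $CW(u)$.*

*(d) $|\varphi_j(u+it)|\le Ce^{8\|t\|/b}W(u)$. Derivatives of order at most three obey the same bound with $C_\rho$ in place of $C$.*

*(e) The versions $\varphi_j^\circ$ of $\varphi_j$ for $d=1$ satisfy $\int_{\mathbb R}\varphi_j^\circ(s+\zeta)\,ds=0$ for every $\zeta\in\mathbb C$.*

**Proof.** Part (a) follows from $1+s^2\le2(1+(s+r)^2)(1+r^2)$ and the fact that the minimum is 1-Lipschitz. For (b), note that $\tilde H\ge2^{-d}$ where $H=1$, and $\tilde H\le1/2$ where $H=0$.

For real $s,r$ one has $|\chi'(s+ir)|\le Ce^{4|r|}(1+|s|)^{-4}$. Integration along horizontal lines gives

$$
|\chi(s+ir)-\mathbf 1\{s>0\}|\le Ce^{4|r|}(1+|s|)^{-3}. \tag{8}
$$

Hence $|\tilde H(u+it)-H(u)|\le Ce^{4\|t\|}W(u)$. To see this, use the factor with the smallest coordinate if $H(u)=0$, and telescope the product if $H(u)=1$. It follows that $|\psi(u+it)|\le Ce^{8\|t\|}W(u)$. Since $H(u/b)=H(u)$ and $W(u/b)\le W(u)$, the bound on $\varphi_j$ follows.

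The derivative bounds are Cauchy estimates on unit polydiscs, combined with (a). For $\tilde H$, subtract the constant $H(u)$ when $|\min_cu_c|>1$, and use $W\ge1/2$ otherwise.

Finally, $\varphi_1^\circ$ is odd, and the two terms of $\varphi_2^\circ$ have equal integrals. This proves (e) for real $\zeta$, and (d) permits a shift of the contour. ∎

Expand $V(x)-m(x)$ in an orthonormal basis of the separable space $L^2(\omega)$, and replace the basis elements by independent standard normal variables. This defines a jointly measurable centered Gaussian field $\Gamma$ with the same covariances as $V-m$ at all pairs of points.

Let $Y=\sum_kw_k\xi_k$, where the $\xi_k$ are independent, each is a copy of $V-m$ or of $\Gamma$, and the complex weights satisfy $\sum|w_k|^2\le1$. The sub-Gaussian bound and Minkowski's inequality give

$$
\Bigl\|\int W(u)e^{t\|Y\|}\,d\lambda\Bigr\|_{L^p}\le C_{t,p}M\qquad(t>0,\ 1\le p<\infty). \tag{9}
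$$

This also justifies the differentiations under the integral below.

**Lemma 11 (Gaussian replacement).** *Let $Y$ be such a sum of copies of $V-m$, with $\max_k|w_k|\le\varepsilon$. Let $\tilde Y$ be the corresponding sum of copies of $\Gamma$. For $r>0$,*

$$
\mathbb P(|\Psi_j(Y)|>2r)\le\mathbb P(|\Psi_j(\tilde Y)|>r)+C_{\rho,r}(1+M)^3\varepsilon,
$$

*and the same holds with $Y$ and $\tilde Y$ exchanged.*

**Proof.** Choose a smooth $f:\mathbb C\to[0,1]$ that vanishes on $|\zeta|\le r$ and equals one on $|\zeta|\ge2r$. Replace the summands one at a time. Let $Y'$ be the sum of all summands except the $k$th, and let $\xi$ be either version of the $k$th field. Expand $t\mapsto f(\Psi_j(Y'+tw_k\xi))$ to second order at zero.

Given $Y'$, the first two derivatives are integrals of terms linear in $\xi(x)$ or bilinear in $(\xi(x),\xi(x'))$, including terms with $x=x'$. Their expectations agree for the two versions. By Lemma 10 and (9), the third derivative has expected absolute value at most $C_{\rho,r}(1+M)^3|w_k|^3$ for $0\le t\le1$. Sum over $k$ and use $\sum|w_k|^3\le\varepsilon$. ∎

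For $\rho\le1/2$ the lemma applies to $Y_\beta$ and to $G_T$ with $T\ge N$. Their weights have modulus at most $\sqrt2\rho^5\varepsilon$, and the squared moduli sum to at most $2\rho^{15}$.

### A.2 Proof of Proposition 2

Put $p(x)=\mathbb Eh(x,\omega)$. For classes $y\ne c$, let $D=p_y-p_c$ and $e(x)=h_y(x,\cdot)-h_c(x,\cdot)-D(x)\in L^2(\omega)$. The mark $(p,e)$ takes values in a Polish space.

On the points with label $y$, disintegrate the law of the mark given $D$. Apply the Lebesgue differentiation theorem for finite measures to a countable convergence-determining family of bounded continuous functions of the mark, including the constant one. This gives a measurable family of finite measures $\nu_{yc,t}$ such that, for almost every $t$ and every bounded interval $A$,

$$
\varepsilon^{-1}\mu\{y(x)=y,\ D-t\in\varepsilon A,\ (p,e)\in\cdot\,\}\ \Longrightarrow\ |A|\,\nu_{yc,t}. \tag{10}
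$$

Choose $\theta$ so that, for every pair $(y,c)$, (10) holds at $t=\theta_y-\theta_c$, and so that $\nu_{yc,t}\{p_{c'}-\theta_{c'}=p_c-\theta_c\}=0$ for each third class $c'$. Given $\theta_y$ and $\theta_c$, the last condition excludes only countably many values of $\theta_{c'}$. By Fubini's theorem, almost every $\theta$ qualifies.

Since $m_c=D-t$, (10) implies (R1). If both $|m_c|$ and $|m_{c'}|$ are at most $r\varepsilon$, then $|(p_{c'}-\theta_{c'})-(p_c-\theta_c)|\le2r\varepsilon$. Applying (10) to shrinking closed neighborhoods of the tie set proves (R3).

The set of $p$ for which $c(x)=c$ has $\nu_{yc,t}$-null boundary. On that set $g=D-t$ and $U-g=e$. Restrict (10) to it and sum over $(y,c)$. This gives

$$
\varepsilon^{-1}\mu\{g\in\varepsilon A,\ U-g\in\cdot\,\}\Longrightarrow|A|\,\nu
$$

for a finite measure $\nu$ on $L^2(\omega)$. Products of these measures converge weakly as well. The Gram matrix is a continuous function of two vectors, so (R2) holds with $\Lambda$ equal to the image of $\nu\otimes\nu$ under the Gram map. ∎

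### A.3 Proof of Theorem 3

Throughout, $\rho$ is small in terms of $d,\delta$, and $\varepsilon$ is small in terms of $\rho,d,\delta$. In particular, $RN\le\rho\varepsilon^{-2}$ and $\varepsilon\sqrt N\le\rho$. If the test passes with probability greater than $\rho$, a single batch fails with probability at most $\log(1/\rho)/R\le\rho^2$.

*Step 1: the mass near the boundary.* Distinguishing $\|G_N\|\le1$ from $\|G_N\|>1$ in Lemma 10(a) gives

$$
M\le4\widehat M+\int W(u)\|G_N\|^2d\lambda .
$$

By (7), the last term exceeds $M/2$ with probability at most $C\rho^{15}$. With positive probability, therefore, that term is at most $M/2$ and the batch passes. Since $M$ is deterministic and finite, $M\le8/\rho$. Lemma 10(c) then gives $|I|\le CM\le\rho^{-2}$.

*Step 2: from the complex ensemble to a real one.* Fix $j$ and $T\in\{N,N+1,\dots,\infty\}$, and put $\beta=\sqrt{1-N/T}$. The Gaussian version of $Y_\beta$ has independent real and imaginary parts, distributed as $\sqrt{q_N}\,\Gamma$ and $\beta\sqrt{q_N}\,\Gamma$. Since $q_T+\beta^2q_N=q_N$, it has the law of $Y^0+Y^1$, where

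$$
Y^0=\sqrt{q_T}\,\Gamma_0,\qquad Y^1=\beta\sqrt{q_N}\,(\Gamma_1+i\Gamma_2),
$$

and $\Gamma_0,\Gamma_1,\Gamma_2$ are independent copies of $\Gamma$. The field $Y^0$ is the Gaussian version of $G_T$.

Define $f(\zeta)=\Psi_j(Y^0+\zeta Y^1)$. By (9), $f$ is almost surely entire. The law of $Y^1$ is invariant under multiplication by $e^{i\vartheta}$, so $(f(0),f(e^{i\vartheta}))$ has the same law as $(f(0),f(1))$.

The bound on batch failure and Lemma 11 give

$$
\mathbb P(|f(1)|>2\kappa)\le2\rho^2. \tag{11}
$$

Lemma 10(a),(d) and the Gaussian moment generating function give

$$
\mathbb E|f(1)|\le CM\exp(Cq_N/b^2)\le\exp(C\rho^{-15}).
$$

Let $E=\{|f(0)|>\rho^{12}\}$. On $E$, Jensen's formula implies

$$
0\le\frac1{2\pi}\int_0^{2\pi}\log\frac{|f(e^{i\vartheta})|}{\rho^{12}}\,d\vartheta .
$$

The integrand is at most

$$
\log^+\frac{|f(e^{i\vartheta})|}{\rho^{12}}-\mathbf 1\{|f(e^{i\vartheta})|\le2\kappa\}\,\log\frac{\rho^{12}}{2\kappa}.
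$$

Multiply by $\mathbf 1_E$, take expectations, and use rotation invariance and concavity of the logarithm. This gives

$$
\mathbb P\bigl(E,\ |f(1)|\le2\kappa\bigr)\,\log\frac{\rho^{12}}{2\kappa}\le\log\bigl(1+\rho^{-12}\,\mathbb E|f(1)|\bigr)\le C\rho^{-15}.
$$

The logarithm on the left is at least $\rho^{-17}/2$. Together with (11), this yields $\mathbb P(E)\le C\rho^2$. A second application of Lemma 11 gives

$$
\mathbb P\bigl(|\Psi_j(G_T)|>2\rho^{12}\bigr)\le C\rho^2\qquad(N\le T\le\infty). \tag{12}
$$

For $T=\infty$ the quantity is deterministic, so $|\Psi_j(0)|\le2\rho^{12}$.

*Step 3: linearization.* Write $H-\tilde H=(H-\tilde H(\cdot/b))+\varphi_1$. By Lemma 10(b), the first term is bounded in absolute value by $2^d\psi(\cdot/b)=2^d(\varphi_2+b\psi)$. Therefore

$$
\Bigl|\int(H-\tilde H)(u+G_T)\,d\lambda\Bigr|\le|\Psi_1(G_T)|+2^d|\Psi_2(G_T)|+2^db\int\psi(u+G_T)\,d\lambda .
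$$

The last term has mean at most $CbM\le C\rho^{14}$. By (12) and Markov's inequality, the left side is at most $C\rho^{12}$ outside an event of probability $C\rho^2$. For $T=\infty$ this bound is deterministic.

Taylor's formula, Lemma 10(a),(c) and (7) give

$$
\mathbb E\Bigl|\int\bigl[\tilde H(u+G_T)-\tilde H(u)-\nabla\tilde H(u)\cdot G_T\bigr]d\lambda\Bigr|\le CM\rho^{15}\le C\rho^{14}.
$$

The linear term integrates to $\bar I_T/a$. Adding the two smoothing errors and the Taylor error shows that

$$
|S_T-S_\infty-\bar I_T|\le C\rho^{12}a=C\rho^2\varepsilon
$$

outside an event of probability $C\rho^2$. This proves (3).

*Step 4: the sufficient size.* Let $Z$ be standard normal. The $L^1$ Berry–Esseen theorem (Goldstein, 2010) bounds the Wasserstein distance between $\sqrt T\,\bar I_T$ and $\sigma Z$ by $\mathbb E|I|^3/(\sigma^2\sqrt T)\le\rho^{-2}/\sqrt T$. The distance is zero if $\sigma=0$.

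For $T\ge N$ there is thus a coupling with $\mathbb E|\bar I_T-\sigma Z/\sqrt T|\le\rho^{-2}/N\le\rho^2\varepsilon$. With (3), it satisfies

$$
\mathbb P\bigl(|S_T-S_\infty-\sigma Z/\sqrt T|>2\rho\varepsilon\bigr)\le2\rho. \tag{13}
$$

Consequently, every $T\ge N$ with $(1-2\rho)\varepsilon\sqrt T\ge z_{\delta-2\rho}\sigma$ satisfies the inequality in (1). Every $T\ge N$ with $(1+2\rho)\varepsilon\sqrt T\le z_{\delta+3\rho}\sigma$ violates it. Hence

$$
\frac{z_{\delta+3\rho}\,\sigma}{1+2\rho}-\varepsilon\sqrt N\ \le\ \varepsilon\sqrt{T_*}\ \le\ \frac{z_{\delta-2\rho}\,\sigma}{1-2\rho}+\varepsilon\sqrt N .
$$

This proves (4). ∎

### A.4 Proof of Proposition 4

Put $s(x)=g(x)/a$. The ratio $a/\varepsilon$ is fixed, so (R2) says that the image of $\lambda\otimes\lambda$ under $(s(x),s(x'),\Sigma)$ converges vaguely to $ds\,ds'\,d\Lambda$. For $r\ge1$, (R1) gives

$$
\lambda\{|s|\le r\}\le Kr,\qquad M\le CK,\qquad\int_{|s|>r}W(u)\,d\lambda\le CK/r. \tag{14}
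$$

Take $\rho$ so small that $M\le1/(8\rho)$. By Lemma 10(a) and (7), $\widehat M\le4M\le1/(2\rho)$ outside an event of probability $C\rho^{15}$. All $R$ batches satisfy this with probability at least $1-\rho$. For the first assertion, it remains to show that $\sup_\beta|\Psi_j(Y_\beta)|\to0$ in probability.

*Reduction to one coordinate.* Fix $\beta$, and let $Y^\circ(x)$ be coordinate $c(x)$ of $Y_\beta(x)$. The claim is that

$$
\int\bigl\|\varphi_j(u+Y_\beta)-\varphi_j^\circ(s+Y^\circ)\bigr\|_{L^2}\,d\lambda\to0. \tag{15}
$$

The integrand is at most $C_\rho W(u)$. The region $|s|>r$ contributes at most $C_\rho K/r$. The region $\{|s|\le r,\ g_2/a\le r^2\}$ contributes $o(1)$ by (R3).

On the remaining region, (8) and the sub-Gaussian bound show that each factor $\chi$ with index other than $c(x)$ is within $C_{\rho,p}r^{-2}$ of one in $L^p$. All factors have bounded $L^p$ norms. By Hölder's inequality the integrand is at most $C_\rho r^{-2}$, so this region also contributes at most $C_\rho K/r$. Letting $r\to\infty$ proves (15).

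*Second moment.* The pair $(Y^\circ(x),Y^\circ(x'))$ is a sum of independent centered terms of size $O(\varepsilon)$, and $q_N\to\rho^{15}$. Whenever $\Sigma(x,x')\to\Sigma$, the pair therefore converges in law to $(\zeta,\zeta')=\rho^{15/2}(Z_1+i\beta Z_2)$, where $Z_1,Z_2$ are independent $\mathcal N(0,\Sigma)$ vectors.

Exponential moments are uniformly bounded. A subsequence argument then shows that, uniformly for bounded $s,s'$,

$$
\mathbb E\Bigl[\varphi_j^\circ(s+Y^\circ(x))\,\overline{\varphi_j^\circ(s'+Y^\circ(x'))}\Bigr]=F(s,s',\Sigma(x,x'))+o(1),
$$

where

$$
F(s,s',\Sigma)=\mathbb E\bigl[\varphi_j^\circ(s+\zeta)\,\overline{\varphi_j^\circ(s'+\zeta')}\bigr].
$$

The function $F$ is continuous, and both expectations are bounded by $C_\rho(1+s^2)^{-1}(1+s'^2)^{-1}$. By (R2) and (14),

$$
\mathbb E\Bigl|\int\varphi_j^\circ(s+Y^\circ)\,d\lambda\Bigr|^2\to\iiint F\,ds\,ds'\,d\Lambda=0 .
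$$

The last equality follows from Fubini's theorem and Lemma 10(e). With (15), this gives $\Psi_j(Y_\beta)\to0$ in $L^2$ for each $\beta$.

Lemma 10(d) and the exponential moment bounds also give $\mathbb E\sup_\beta|\partial_\beta\Psi_j(Y_\beta)|\le C_\rho M$. Approximating $[0,1]$ by a finite grid makes the convergence uniform in $\beta$, in probability.

*The variance.* The same three regions show that $I-\int\chi'(s)(U-g)\,d\lambda\to0$ in $L^2$. The variance of the last integral is $\iint\chi'(s(x))\chi'(s(x'))\Sigma_{12}\,d\lambda\,d\lambda$. It tends to $v$ by (R2), (14) and $\int\chi'=1$. ∎

### A.5 Proof of Theorem 5

Fix a small $\rho$. By Proposition 4, the conclusions of Theorem 3 hold eventually, and $\sigma^2\to v$. The central limit theorem for bounded triangular arrays gives the stated limit for $(\varepsilon^{-1}\bar I_{T_i})_{i\le k}$. The limit does not depend on $\rho$, so (3) and $\rho\downarrow0$ transfer it to the scores. In the same way, (4) gives $\varepsilon^2T_*\to z_\delta^2v$.

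If $H(\bar V_T(x))\ne H(m(x))$, some coordinate deviates from its mean by at least $|g(x)|$. Hoeffding's and Minkowski's inequalities and (R1) give

$$
\|S_{T_i}-S_\infty\|_{L^4}\le\int\bigl(2d\,e^{-T_ig^2/2}\bigr)^{1/4}d\mu=O(\varepsilon).
$$

Hence the first two moments converge. ∎

### A.6 Proof of Theorem 6

For the analysis, suppose that all admissible levels are run. Call level $\ell$ *misleading* if its test passes and

$$
|\varepsilon\sqrt{T_*}-z_\delta\hat\sigma|>2^{-\ell}(1+\hat\sigma).
$$

The first claim is that this has probability at most $\eta=4^{-\ell}$. It is immediate if the test passes with probability at most $\rho=\rho_\ell$.

Otherwise Theorem 3 applies. The first $2Q$ batches are independent, so (13) couples them with independent normal variables. Outside an event of probability $4Qρ$, the triangle inequality in $\mathbb R^Q$ gives

$$
\bigl|\hat\sigma-\sigma\sqrt{X/Q}\bigr|\le4\rho\varepsilon\sqrt{N/2}\le\rho,
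$$

where $X$ is chi-squared with $Q$ degrees of freedom. By Chebyshev's inequality, $|\sqrt{X/Q}-1|\le\eta$ outside an event of probability $2/(Q\eta^2)$. The two exceptional probabilities sum to $4\eta^4+2\eta^2\le\eta$.

Outside these events, $|\hat\sigma-\sigma|\le\eta(1+\sigma)$. By (4), $|\varepsilon\sqrt{T_*}-z_\delta\hat\sigma|\le C\eta(1+\hat\sigma)$. This proves the claim when $\ell_0$ is large.

If the procedure stops at a level that is not misleading, then $1+\hat\sigma\le C(1+\varepsilon\sqrt{T_*})$, and (5) gives

$$
\varepsilon\sqrt{T_*}\le\varepsilon\sqrt{\widehat T}\le\varepsilon\sqrt{T_*}+C2^{-\ell}\bigl(1+\varepsilon\sqrt{T_*}\bigr)+\varepsilon. \tag{16}
$$

*Part (i).* Choose $\ell_0$ also so that $\sum_{\ell\ge\ell_0}4^{-\ell}\le\alpha/2$. It remains to treat the fallback.

At stage $k$, put $r=2^{-k}$. Chebyshev's inequality gives $\mathbb E\,\mu\{|\hat g-g|>r\}\le\alpha\delta\varepsilon2^{-k}/6$. With probability at least $1-\alpha/2$, this mass is therefore at most $\delta\varepsilon/3$ at every stage. On that event, stopping at stage $k$ implies $\mu\{|g|\le r\}\le2\delta\varepsilon/3$. Every $T\ge\widehat T$ then satisfies

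$$
\mathbb E|S_T-S_\infty|\le\frac{2\delta\varepsilon}3+\frac d{Tr^2}\le\delta\varepsilon,
$$

and Markov's inequality gives $\widehat T\ge T_*$. This proves validity.

If $\mu\{g=0\}=0$, then $\mathbb E\,\mu\{|\hat g|\le2r\}\le\mu\{|g|\le3r\}+2^{-k}\to0$. The fallback therefore stops almost surely.

*Part (ii).* Fix a large $k$. Level $k$ is eventually admissible, and by Proposition 4 it passes with probability at least $1-\rho_k-o(1)$. With probability at least $1-\rho_k-2\cdot4^{-k}-o(1)$, the procedure thus stops at a level $\ell\ge k$ that is not misleading. In that case (16) holds, and $\varepsilon^2\tau\le\sum_{\ell\ge k}\rho_\ell\le2\rho_k$. Use Theorem 5 and let $k\to\infty$. ∎

### A.7 Proof of Theorem 7

Code the labels as $y=\pm1$. Put $t=\theta_1-\theta_2$, $p=\mathbb E(h_1-h_2)$ and $e(x)=V(x)-m(x)$. Then $g=y(p-t)$. The vector $e(x)$ lies in the unit ball of $L^2(\omega)$ and does not depend on $t$. Norms in this proof are Hilbert norms.

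Suppose the theorem fails for some $\gamma$. Then there is a sequence of pairs $(\mu,h)$ with finite sets $\mathcal J$ of exceptional indices, where $|\mathcal J|\to\infty$. Choose $j$ uniformly from $\mathcal J$ and, independently, $t$ uniformly from $[-1,1)$. Put $\varepsilon=2^{-j}$. Then $j\to\infty$ in probability, and (6) fails with probability at least $\gamma/2$.

*Local flatness.* Consider the countably many Hilbert-valued maps

$$
F=\mathbf 1\{y=y_0\}\,\|e\|^{2k}\,e^{\otimes l},\qquad y_0=\pm1,\quad k,l\ge0 .
$$

Let $\nu_F(A)=\int_{p\in A}F\,d\mu$. Let $f_i(t)=2^i\nu_F(D_i(t))$, where $D_i(t)$ is the dyadic interval of length $2^{-i}$ containing $t$. Then $(f_i)_{i\ge0}$ is a martingale with $\mathbb E\|f_i\|\le1$.

The weak-type square-function inequality for Hilbert-valued martingales (Burkholder, 1991) gives

$$
\mathbb P\Bigl(\sum_i\|f_{i+1}-f_i\|^2>L^2\Bigr)\le C/L .
$$

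Outside this event, $\sum_i\|f_{i+r}-f_i\|^2\le r^2L^2$. Since $|\mathcal J|\to\infty$, it follows that $f_{j+r}(t)-f_j(t)\to0$ in probability for each fixed integer $r$.

For fixed real $s$, the same is true at $t+\varepsilon s$, because the joint law with $j$ changes by $o(1)$ in total variation. Also, $D_{j-r'}(t+\varepsilon s)=D_{j-r'}(t)$ except with probability at most $|s|2^{-r'}+o(1)$. Comparing through level $j-r'$ and letting $r'\to\infty$ gives

$$
f_{j+r}(t+\varepsilon s)-f_j(t)\to0\qquad\text{in probability}.
$$

Let $A$ be a bounded interval. The sum $2^{-r}\sum_{s\in A\cap2^{-r}\mathbb Z}f_{j+r}(t+\varepsilon s)$ equals $\varepsilon^{-1}\nu_F$ of a union of dyadic intervals. That union differs from $t+\varepsilon A$ only within $2^{-r}\varepsilon$ of the endpoints. By Fubini's theorem, the resulting error has expected norm at most $C2^{-r}$. Letting $r\to\infty$ yields

$$
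\varepsilon^{-1}\nu_F(t+\varepsilon A)-|A|f_j(t)\to0\qquad\text{in probability}. \tag{17}
$$

*Extraction of a regular sequence.* By the Hardy–Littlewood maximal inequality, there is $K=K(\gamma)$ such that $\sup_{r>0}\mu\{|p-t|\le r\}/r\le K$ with probability at least $1-\gamma/4$. A diagonal choice now gives deterministic pairs $(t,j)$, with $j\to\infty$, for which (6) fails, (R1) holds, and (17) holds for every $F$ and every interval with rational endpoints.

Each monomial $\Sigma_{11}^k\Sigma_{22}^{k'}\Sigma_{12}^l$ is the inner product of $\|e(x)\|^{2k}e(x)^{\otimes l}$ and $\|e(x')\|^{2k'}e(x')^{\otimes l}$. Moreover, $g\in\varepsilon A$ means $p\in t+y\varepsilon A$. By (17), the integral of this monomial over $A\times A'\times\mathcal C$, against the measure in (R2), is $|A||A'|c_\varepsilon+o(1)$. The coefficient $c_\varepsilon$ is bounded by (R1) and does not depend on $A,A'$.

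By (R1), a subsequence of these measures converges vaguely, with all the coefficients converging. The constant monomial shows that the limit does not charge boundaries of rectangles. Polynomials are dense in the continuous functions on $\mathcal C$, so the limit has the form $ds\,ds'\,d\Lambda$.

Condition (R3) is vacuous for two classes, so the subsequence is regular. Theorems 5 and 6 imply that (6) eventually holds along it, which is a contradiction. ∎

### A.8 Proof of Proposition 8

At each level, split the sample into $R$ blocks of size $n'=\lfloor n/R\rfloor$, and evaluate (2) for each batch on its own block. The batches remain independent. Compute the accuracies in (5) on the whole sample. Admit a level only if, in addition, $n\varepsilon\ge n_0(\rho)$ for a sufficiently large $n_0(\rho)$. Return $\infty$ if no level passes. Different levels may share the sample, because they were combined only by union bounds.

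Given the trees, the block estimate of any $\int F\,d\lambda$ is unbiased, with variance at most

$$
(n'a)^{-1}\int|F|^2d\lambda. \tag{18}
$$

Suppose the test passes with probability greater than $\rho$. Since $W^2\le W$, a batch with $\widehat M>2/\rho$ has conditional probability at most $2/(n'a)\le1/4$ of passing. Thus $\mathbb P(\widehat M\le2/\rho)\ge1/2$, and Step 1 of Section A.3 gives $M\le16/\rho$.

For fixed $\beta$, (18) then bounds the mean squared error in $\Psi_j(Y_\beta)$ by $C_\rho/(n\varepsilon)$. Hence $\mathbb P(|\Psi_j(Y_\beta)|>2\kappa)\le2\rho^2$ for large $n_0$. Steps 2–4 apply with $\kappa$ doubled and with adjusted constants.

Two batches differ in correctness at $x$ only if one of them has $\|G_N(x)\|\ge|g(x)|/a$. This has probability at most $CW(u(x))$. Each sampled score difference therefore has mean squared error at most $CMa/n\le C_\rho\varepsilon^2/(n\varepsilon)$. For large $n_0$, sampling changes $\hat\sigma$ by at most $\rho$, except with probability $\rho$. Since $2\rho\le\eta$ and $4\eta^4+2\eta^2+\rho\le\eta$, the bound on misleading levels in Section A.6 is unchanged. This proves validity.

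Along a regular sequence with $n\varepsilon\to\infty$, each fixed level is eventually admissible. The sampling errors in $\widehat M$ and in $\Psi_j(Y_\beta)$ at fixed $\beta$ vanish by (18). The bound on the expected supremum of the $\beta$-derivative also holds for the sampled statistic. Proposition 4, and then Theorem 6(ii), follow as before. ∎

### A.9 Proof of Proposition 9

Let the votes $V(x_i)\in\{-1,1\}$ at the $n$ points be independent, with means $m_i$ drawn independently from one of two priors. The prior $\pi_0$ is uniform on $[-1,1]$.

Let $k$ be the least odd integer at least $2\log(n\varepsilon)$, and let $r=6(k+1)\varepsilon$, which tends to zero. Obtain $\pi_1$ by replacing the part of $\pi_0$ on $[-r,r]$, of mass $r$, by its $k$-point Gauss–Legendre rule. The differences $\Delta_j$ between the moments of the two priors vanish for $j<2k$, and always satisfy $|\Delta_j|\le2r^{j+1}$.

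*The priors are indistinguishable.* Put $L=\lfloor k/(4r^2)\rfloor$. Given the mean $m$, the first $L$ votes at one point have density $\prod_{l\le L}(1+mV^{(l)})$ with respect to the uniform law on $\{-1,1\}^L$. Products of votes over distinct index sets are orthonormal under that law. The total variation distance between the two mixtures is therefore at most

$$
\frac12\Bigl(\sum_{j\ge2k}\binom Lj\Delta_j^2\Bigr)^{1/2}\le r\Bigl(\sum_{j\ge2k}(e/8)^j\Bigr)^{1/2}\le2re^{-k}.
$$

For all $n$ points, the distance is at most $2nre^{-k}\le12(k+1)/(n\varepsilon)\to0$.

*Under $\pi_1$, no finite size suffices.* The quadrature rule has a node at zero, with normalized weight $1/\sum_{j<k}(2j+1)P_j(0)^2$. Here $P_j$ is the Legendre polynomial of degree $j$. This weight is at least $1/(k+1)$, because $P_j(0)=0$ for odd $j$ and $P_j(0)^2\le1/(j+1)$ for even $j$. Thus $\pi_1\{0\}\ge6\varepsilon$.

With probability tending to one, the number $n_1$ of zero means is at least $4n\varepsilon$. For such a forest, $S_T-S_\infty$ converges in law along odd $T$ to $\operatorname{Bin}(n_1,1/2)/n$. This exceeds $\varepsilon$ with probability greater than $\delta$ once $n\varepsilon$ is large, so $T_*=\infty$.

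Validity now bounds the probability of $\{\widehat T<\infty,\ \tau\le L\}$ by $\alpha+o(1)$ under $\pi_1$. The event depends only on the first $L$ trees and the procedure's own randomization. The same bound therefore holds under $\pi_0$.

*Under $\pi_0$, the forests are regular in probability.* Chebyshev's inequality gives $\mathbb P(\mu\{|g|\le s\}>2s)\le1/(ns)$. A union bound over $s=2^i\varepsilon$, $i\ge0$, proves (R1) with $K=4$, outside an event of probability $2/(n\varepsilon)$.

The image of $\varepsilon^{-1}\mu$ under $g/\varepsilon$ converges vaguely in probability to $ds/2$. For distinct points with margins $O(\varepsilon)$, the matrix $\Sigma$ tends to the identity. The diagonal $x=x'$ contributes $O(1/(n\varepsilon))$ to any compact set in (R2). Hence (R2) holds in probability with $\Lambda=\frac14\delta_{\mathrm{Id}}$, so that $v=0$.

Restrict the means to sets of prior probability $1-o(1)$ on which these approximations hold with errors tending to zero. Within those sets, choose means for which the event above has conditional probability at most $\alpha+o(1)$. This gives a deterministic regular sequence. Finally, $k/(4r^2)\ge c\,\varepsilon^{-2}/\log(n\varepsilon)$. ∎
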